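\documentclass[a4paper]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[english]{babel}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\esssup}{ess\,sup}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}

\begin{document}
\frenchspacing

\title[Dry friction for a closed string]
{A short proof of the asymptotic optimality \\ of dry friction for a closed string}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A closed string in an even state with bounded slope and velocity is to be stopped by a force $|u|\leq1$ acting at one point.
Ovseevich and Fedorov showed that dry friction asymptotically gives the fastest decrease of the norm $\rho=2\pi\|f_x+f_t\|_\infty$.
We prove their theorem in a few lines by following a travelling wave backward in time, without solving the nonlinear equation of motion.
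The remainder becomes explicit: if $\rho(T)>\pi$, then $\rho(0)-\rho(T)$ differs from $T$ by less than $2\pi$, and no admissible control achieves a decrease of $T+2\pi$.
The same argument shows that dry friction is exactly time-optimal for reaching any ball $\{\rho\leq R\}$ with $R\geq\pi$.

\medskip\noindent
\textsc{Keywords} wave equation, dry friction, time-optimal control

\medskip\noindent
\textsc{MSC 2010:} 93C20, 49N35, 35L05.
\end{abstract}

\section{Introduction}

Dry friction is among the easiest ways to damp an oscillating system with a bounded force, and it is natural to ask how much time it wastes.
For a closed string loaded at one point, Ovseevich and Fedorov~\cite[Theorem~6]{OF} announced that the relative loss is asymptotically zero.
In the detailed version~\cite{FO}, the motion is constructed from a nonlinear functional equation (Section~8), and the result is then explained by duality and ergodic averaging (Section~9.1) and proved in terms of a travelling wave (Section~9.2).
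Lokutsievskiy and Ovseevich~\cite{LO} treated the harder problem in which the final position of the string is prescribed as well.
For a string with dry friction at an end, Chitour, Marx and Mazanti~\cite[Section~6]{CMM} described the motion by the iterates of a scalar map.

The present note uses the same classical reduction to a travelling wave, but reads it backward in time.
Forward in time, a value of the wave may reach the regime where the loaded point sticks, and this has to be tracked.
Backward in time there is only one case: a value of modulus greater than $1/2$ was larger in modulus by exactly $1$ one period earlier.
This observation and the triangle inequality make up the proof.
It needs no reachable sets, duality or averaging, and it uses neither a formula for the closed-loop motion nor its uniqueness.
The main result is Theorem~\ref{main}, which contains the theorem of~\cite{OF}, replaces its remainder $O(1/T+1/M)$ by $2\pi/T$, and replaces its condition $M\to\infty$ by $M>\pi$.
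Here $M$ is the smaller of the initial and final values of the norm $\rho$ defined below.

\section{Problem statement}

Let $\mathcal T=\R/2\pi\Z$. The displacement $f(x,t)$ of the string is even in $x\in\mathcal T$ and satisfies
\begin{equation}\label{string}
	f_{tt}=f_{xx}+u(t)\delta(x),\quad |u|\leq1.
\end{equation}
A control is admissible if it is measurable and obeys this bound.
The equation is understood in the sense of distributions, the state $(f,f_t)$ being a continuous curve of distributions on $\mathcal T$.
The function $g=f_x+f_t$ has odd part $f_x$ and even part $f_t$, and it satisfies
\begin{equation}\label{transport}
	g_t-g_x=u(t)\delta(x).
\end{equation}

In the stop moving problem the goal is to bring the string to rest in an unspecified position, that is, to make $g$ vanish.
The distance to this goal is measured by
\begin{equation}\label{rho}
	\rho(t)=2\pi\esssup_{x\in\mathcal T}|g(x,t)|,
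\end{equation}
normalized as in~\cite[Theorem~3]{OF}.
Throughout, $\rho(0)<\infty$. In other words, the initial displacement is Lipschitz and the initial velocity is bounded.
We write $G(x)=g(x,0)$.
The main theorem of~\cite{OF} concerns this problem, for which its feedback is designed.
Damping of the oscillations alone is discussed in Section~\ref{further}.

\section{Motion under an admissible control}

Define a function $h$ on $[0,\infty)$ by
\begin{equation}\label{h}
	h=G \ \mbox{ on } [0,2\pi),\qquad h(t+2\pi)=h(t)+u(t) \ \mbox{ for } t\geq0.
\end{equation}
The next lemma is d'Alembert's formula for Eq.~(\ref{string}); compare~\cite[Section~7]{FO} and~\cite[Example~1]{LO}.

\begin{lemma}\label{wave}
	For every $t\geq0$ we have $g(x,t)=h(x+t)$ for almost all $x\in(0,2\pi)$, so that
	\begin{equation}\label{window}
		\rho(t)=2\pi\esssup_{t\leq s<t+2\pi}|h(s)|.
	\end{equation}
	The velocity $\phi(t)=\frac{d}{dt}f(0,t)$ of the loaded point is, for almost all $t$,
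	\begin{equation}\label{phi}
		\phi(t)=h(t)+\tfrac12u(t)=h(t+2\pi)-\tfrac12u(t).
	\end{equation}
\end{lemma}

\begin{proof}
For a smooth $2\pi$-periodic function $\psi$, Eq.~(\ref{h}) gives
$$
	\frac{d}{dt}\int_t^{t+2\pi}h(s)\psi(s-t)\,ds=u(t)\psi(0)-\int_t^{t+2\pi}h(s)\psi'(s-t)\,ds
$$
almost everywhere, the integral on the left being locally Lipschitz in $t$.
Thus $h(x+t)$, $0<x<2\pi$, is a weak solution of Eq.~(\ref{transport}) with initial value $G$.
There is only one such solution, since each of its Fourier coefficients obeys a linear ordinary differential equation.

In particular $f_x$ is bounded at each time, so $f$ is continuous in $x$.
Integrating the even part $f_t$ of $g$ in time, we get for $0<x<2\pi$
$$
	f(x,t)-f(x,0)=\frac12\int_0^t\bigl(h(s+x)+h(s+2\pi-x)\bigr)\,ds.
$$
Letting $x\to0$ gives $\phi(t)=\frac12(h(t)+h(t+2\pi))$, which is Eq.~(\ref{phi}).
\end{proof}

\section{Control in the dry-friction form}

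A \emph{dry-friction motion} is a solution of Eq.~(\ref{string}) such that
\begin{equation}\label{friction}
	u(t)\in-\sign\phi(t)\quad\mbox{for almost all } t,
\end{equation}
where $\sign0=[-1,1]$. This is the nonlinear wave equation of~\cite{OF}.
Indeed, Eqs.~(\ref{h}) and~(\ref{phi}) give
$$
	\phi(t)=G(t)+\tfrac12u(t)+\sum_{1\leq k\leq t/2\pi}u(t-2k\pi),
$$
and together with~(\ref{friction}) this is the functional equation that defines the motion in~\cite[Theorem~5]{OF}.

As noted there, the motion exists and is unique.
The reason is that the inclusion $u\in-\sign(h+u/2)$ has exactly one solution, by monotonicity: $u=-\sign h$ if $|h|>1/2$, and $u=-2h$ otherwise.
So $u$ and $h$ are determined period by period.
The proof below does not use this description.

\section{Asymptotic optimality}

\begin{theorem}\label{main}
	Let $\rho(0)<\infty$ and $T>0$. Under any admissible control,
	\begin{equation}\label{upper}
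		\rho(0)-\rho(T)\leq2\pi\lceil T/2\pi\rceil<T+2\pi.
	\end{equation}
	Along a dry-friction motion with $\rho(T)>\pi$,
	\begin{equation}\label{lower}
		\rho(0)-\rho(T)\geq2\pi\lfloor T/2\pi\rfloor>T-2\pi.
	\end{equation}
\end{theorem}

\begin{proof}
Write $s\in[T,T+2\pi)$ as $s=y+2\pi n$ with $y\in[0,2\pi)$ and $n\in\Z$.
Then $\lfloor T/2\pi\rfloor\leq n\leq\lceil T/2\pi\rceil$, and $s\mapsto y$ is a measure-preserving bijection onto $[0,2\pi)$.
Under any admissible control, Eq.~(\ref{h}) gives
\begin{equation}\label{any}
	|G(y)|\leq|h(s)|+n.
\end{equation}
Taking essential suprema and using Eq.~(\ref{window}), we obtain~(\ref{upper}).

Now consider a dry-friction motion.
Discard the null set of times where~(\ref{phi}) or~(\ref{friction}) fails, together with its translates by $2\pi\Z$.
Suppose that $|h(t+2\pi)|>1/2$.
Since $|u|\leq1$, the velocity $\phi(t)=h(t+2\pi)-u(t)/2$ has the same sign as $h(t+2\pi)$.
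Hence $u(t)=-\sign h(t+2\pi)$, and
$$
	|h(t)|=|h(t+2\pi)-u(t)|=|h(t+2\pi)|+1.
$$
In particular $|h(t)|>1/2$, so the step can be repeated.
After $n$ steps back from $s$ we get
\begin{equation}\label{dry}
	|G(y)|=|h(s)|+n\quad\mbox{whenever } |h(s)|>1/2.
\end{equation}
If $\rho(T)>\pi$, the essential supremum of $|h(s)|$ over these $s$ equals $\rho(T)/2\pi$, and~(\ref{lower}) follows.
\end{proof}

Put $M=\min\{\rho(0),\rho(T)\}$ and divide by $T$. For dry friction we find
$$
	\left|\frac{\rho(0)-\rho(T)}{T}-1\right|<\frac{2\pi}{T}\quad\mbox{provided that } M>\pi,
$$
while $(\rho(0)-\rho(T))/T<1+2\pi/T$ for every admissible control.
These inequalities imply both assertions of~\cite[Theorem~6]{OF}, where the remainder is $O(1/T+1/M)$ as $T,M\to\infty$.

Neither constant can be improved.
For $G\equiv1/2$ dry friction gives $h(t+2\pi)=-h(t)$ and $\rho\equiv\pi$, so the condition $\rho(T)>\pi$ cannot be relaxed to $\rho(T)\geq\pi$.
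For $0<T<2\pi$, the decrease $\rho(0)-\rho(T)$ under dry friction is $0$ if $G\equiv2$, and it is $2\pi$ if $G=2$ on $(0,T)$ and $G=0$ elsewhere.
So both outer bounds in~(\ref{upper}) and~(\ref{lower}) are approached.

\section{Minimum time and oscillation damping}\label{further}

We end with two consequences, which are not needed for Theorem~\ref{main}.
The first comes from the fact that dry friction turns inequality~(\ref{any}) into an equality.

\begin{theorem}\label{exact}
	Let $\rho(0)<\infty$ and $R\geq\pi$.
	If some admissible control gives $\rho(T)\leq R$, then so does dry friction from the same initial state.
	Thus dry friction is time-optimal for reaching the ball $\{\rho\leq R\}$.
\end{theorem}

\begin{proof}
Let $h$ correspond to dry friction and $\tilde h$ to the other control.
For almost every $s\in[T,T+2\pi)$, either $|h(s)|\leq1/2\leq R/2\pi$, or~(\ref{dry}) and~(\ref{any}) give
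$|h(s)|=|G(y)|-n\leq|\tilde h(s)|\leq R/2\pi$.
\end{proof}

If $\rho(0)>R\geq\pi$, Theorem~\ref{main} shows that the time needed to reach this ball is within $2\pi$ of $\rho(0)-R$.
The minimum time needed to reach $g=0$ is within $2\pi$ of $\rho(0)$.
Here the lower bound is~(\ref{upper}), and the upper bound is given by the control $u(t)=-G(t)/m$ on $[0,2\pi m]$, where $m=\lceil\rho(0)/2\pi\rceil$.
For fixed $R$, the ratio of the two times therefore tends to $1$ as $\rho(0)\to\infty$.

In the oscillation damping problem the string may keep moving as a whole, and $\rho$ is replaced by
$$
	\bar\rho(t)=\min_{c\in\R}\rho_c(t),\qquad \rho_c(t)=2\pi\esssup_{x\in\mathcal T}|g(x,t)-c|.
$$
The law~(\ref{friction}) is not asymptotically optimal for $\bar\rho$.
For example, take $G=K(3+\cos x)$ with a positive integer $K$.
Then $u=-1$ up to the time $T=2\pi K$, and $\bar\rho(T)=\bar\rho(0)=2\pi K$.
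It is enough, however, to let the friction act relative to a suitable constant velocity.

\begin{theorem}\label{osc}
	Let $\rho(0)<\infty$ and $T>0$.
	Inequality~(\ref{upper}) holds for $\bar\rho$ under any admissible control.
	Choose $c$ so that $\rho_c(0)=\bar\rho(0)$.
	Under the control $u\in-\sign(\phi-c)$, inequality~(\ref{lower}) holds for $\bar\rho$ provided that $\bar\rho(T)>\pi$.
\end{theorem}

\begin{proof}
For any constant $b$, the function $f-bt$ solves Eq.~(\ref{string}) with the same control, and $g,\phi,\rho$ become $g-b,\phi-b,\rho_b$.
Choosing $b$ with $\rho_b(T)=\bar\rho(T)$, we get from~(\ref{upper})
$$
	\bar\rho(0)-\bar\rho(T)\leq\rho_b(0)-\rho_b(T)\leq2\pi\lceil T/2\pi\rceil.
$$
Under the stated control $f-ct$ is a dry-friction motion, and $\rho_c(T)\geq\bar\rho(T)>\pi$. By~(\ref{lower}),
\[
	\bar\rho(0)-\bar\rho(T)\geq\rho_c(0)-\rho_c(T)\geq2\pi\lfloor T/2\pi\rfloor.\qedhere
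\]
\end{proof}

\end{document}
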